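# From Instance-Dependent Bounds to the Instance-Wise Sample Complexity in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identifying the best of $n$ items in a Plackett-Luce model when each query contains exactly $k$ items and reveals a ranking of its top $m$. For every weight vector, every $k$ and $m$, and every fixed error probability $\delta$, we determine the optimal expected number of queries up to a constant factor. It is
$$\frac nk+\frac Hm\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\Pi(L).$$
Here $H=\sum_{i\ge2}\theta_i/\Delta_i^2$, where $\Delta_i$ is the gap of item $i$, and $\mathrm{Ent}$ is a gap entropy. The explicit term $\Pi(L)$ is the cost of observing the best item often enough, including the search for light items with which to fill the queries. The lower bound holds with a universal constant for all $\delta\le0.01$, and so does the upper bound after adding $\frac nk\ln\frac1\delta$. The two therefore match uniformly in $\delta$ whenever $H\ge mn/k$. One algorithm attains the upper bound on all instances, up to an additive iterated-logarithm term in the smallest gap. These results correct and sharpen the main theorem of Saha and Gopalan (2020).

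## 1 Introduction

We study the search for the best item of a collection when the learner can only present $k$ items at a time and observe which of them are preferred. A display with a fixed number of slots is a typical example. Preferences follow a Plackett-Luce (PL) model with unknown weights $1=\theta_1>\theta_2\ge\dots\ge\theta_n>0$. Our aim is to find how many queries each individual weight vector requires.

Saha and Gopalan (2020) posed this question. Write $\Delta_i=1-\theta_i$ and $\Theta_{[k]}=\theta_1+\dots+\theta_k$. Up to a further logarithmic dependence on the gaps, they state the upper bound
$$\frac{\Theta_{[k]}}k\sum_{i\ge2}\max\Big(1,\frac1{m\Delta_i^2}\Big)\ln\frac k\delta .\tag{1}$$
This expression can be polynomially larger than the optimum. It can also be polynomially smaller, so their theorem needs a correction (Remark 1). Chen, Li and Mao (2018) determine the complexity up to polylogarithmic factors for winner feedback when smaller queries are allowed. Our contributions are as follows.

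**(1)** We give an algorithm for all $k$ and $m$. It charges each item for its own weight, and it replaces the per-item logarithms in $k$ and $1/\Delta_i$ by a gap entropy (Thm. 3).

**(2)** We prove a lower bound on every instance (Thm. 4). The bounds match up to constants on every instance at fixed confidence, and for all $\delta$ when $H\ge mn/k$ (Cor. 5).

**(3)** We determine the price of a fixed query size. Spare slots must be filled, and finding light items to fill them can dominate all other costs (Lem. 8, Appendix C.4).

One regime is not settled here, namely $\delta\to0$ when most items are very light (Remark 3). Related work and the sources of our techniques are discussed in Appendix A.

## 2 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$, $\theta(S)=\sum_{i\in S}\theta_i$, $\Theta=\theta([n])$, $\Delta=\Delta_2$ and $\ell=\ln(1/\delta)$. Throughout, $1\le m<k\le n$ and $0<\delta\le0.01$. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed and sufficiently large. Items are indexed by decreasing weight, but the learner does not know this order.

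**Definition 1 (Top-$m$ feedback).** A *play* of a $k$-set $S$ returns $m$ items, drawn in order and without replacement. Each draw is proportional to weight among the remaining items. The returned items are said to *appear*. Winner feedback is the case $m=1$.

**Definition 2 (Instance-wise sample complexity).** An algorithm is *$\delta$-correct* if, on every instance with a unique best item, it stops almost surely and returns that item with probability at least $1-\delta$. Average its expected number of plays over all relabellings of $\theta$. The infimum of this average over $\delta$-correct algorithms is $N^*(\theta,\delta)$.

**Complexity terms.** Item $i\ge2$ belongs to *class* $r\ge1$ if $2^{-r}<\Delta_i\le2^{1-r}$. Define
$$H_r=\sum_{i\text{ in class }r}\frac{\theta_i}{\Delta_i^2},\qquad H=\sum_rH_r,\qquad \mathrm{Ent}=\sum_{r:H_r>0}\frac{H_r}H\ln\frac H{H_r},$$
$$L=\max_{i\ge2}\frac{\ln(i/\delta)}{\Delta_i^2\ln(e/\theta_i)},\qquad \Pi(x)=x+\frac1m\min_{0\le j\le n-k}\frac k{n-j}\Big(j+x\sum_{i>j}\theta_i\Big),$$
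$$\boxed{\ \mathcal C(\theta,\delta)=\frac nk+\frac Hm(\ell+\mathrm{Ent})+\Pi(L).\ }$$

Informally, the best item must appear about $L$ times, and $\Pi(x)$ plays are needed to make it appear $x$ times. To interpret the minimum, scan the items in random order until $k$ items outside the heaviest $j$ have been found. The scan meets about $kj/(n-j)$ heavy items, and the items found have expected total weight $\frac k{n-j}\sum_{i>j}\theta_i$.

## 3 Instance-dependent sample complexity of finding the best item

**High-level idea behind algorithm design.** We first find a *pivot* $b$ of constant weight. Comparisons with $b$ turn the items into Bernoulli arms with means $\mu_i=\theta_i/(\theta_i+\theta_b)$, many of which can be sampled at once. The remaining task is to keep the number of samples, the number of sampling rounds and the weight of the filler items small simultaneously.

Fix a pivot $b$ and a $k$-set $K$, called the *padding*. A **batch** of $U\subseteq[n]$ is the following experiment.

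- Split $U\setminus\{b\}$ into groups of $k-1$ items, the last possibly smaller.
- Add $b$ to each group, and complete the last group from $K$.
- Play each resulting set until $b$ appears.

Put $Y_i=1$ if $i$ appears before $b$ in the plays of its own group, and $Y_i=0$ otherwise. Let $Y_b$ be a fair coin. Then $\mathbf EY_i=\mu_i$, although the $Y_i$ are dependent. A batch counts as $|U|$ *pulls*.

**Algorithm description.** Appendix B specifies four subroutines. *Pad* learns a light padding, *Knockout* proposes a pivot, *Certify* checks the pivot and produces a shortlist, and *Leader* selects an approximately best arm.

Let $\eta=\delta^2/C_0$. For real parameters $t_0,r_0$, put
$$\omega_t=2+|t-t_0|,\qquad \nu_r=2+|r-r_0|.$$
By default, $r_0=0$ and $t_0=\log_2T_0$, where $T_0$ is found in Step 1.

**Step 1: Finding a pivot and a shortlist.** Set $q=0$. For $T=2,4,8,\dots$:

1. Let $K=\mathrm{Pad}(T)$ and $b=\mathrm{Knockout}(T,K)$.
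2. Start one batch of $[n]$, whose outcome is discarded. If it is unfinished after $T$ plays, move to the next $T$.
3. Increase $q$ by one and run $\mathrm{Certify}(b,K,\ell+2+q)$ for at most $T$ plays. If it returns a set $V$, put $T_0=T$ and end Step 1.

If $|V|=1$, output its element. Otherwise keep $b$ and $V$ fixed. For $t=1,2,\dots$, set $T=2^t$, $B=mT$ and $K=\mathrm{Pad}(T)$, and perform Steps 2 and 3. We call this *run $t$*.

**Step 2: Eliminating with random priorities.** Draw independent uniform variables $\zeta_i\in(0,1)$ for $i\in V$, and let $S_1=V$. Round $r=1,2,\dots$ uses $\epsilon=2^{-r}$ and $h_r=4^r|S_r|$.

1. If $h_1+\dots+h_r>B$, end Step 2 without starting the round.
2. Let $a=\mathrm{Leader}(S_r,\epsilon)$, and put
$$\gamma_i=\eta\max\Big\{\zeta_i^{12}\frac{h_r}B,\ \frac1{(\omega_t\nu_r)^2}\Big\},\qquad\lambda_i=\ln\frac1{\gamma_i}.$$
3. Take fresh batches of the surviving items. After $N$ of them, remove $i$ if the sum of $Y_a-Y_i$ is at least $2\epsilon N+\lambda_i/\epsilon$.
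4. End the round when these batches have used $1000\cdot4^r\sum_{i\in S_r}\lambda_i$ pulls, or when $N\ge1000\cdot4^r\ln(|S_r|\omega_t\nu_r/\eta)$. The survivors form $S_{r+1}$.

Removals are made one at a time. Step 2 also ends as soon as only two items remain or $T$ plays have been used. Let $S$ be the surviving set.

**Step 3: Playoff.** For $j=1,2,\dots$, take $N=4^j$ batches of $S$ and let $a$ have the largest empirical mean. Take $N$ further batches. Output $a$ if, for every $i\in S\setminus\{a\}$, the average of $Y_a-Y_i$ in these further batches exceeds
$$\sqrt{|S|/B}+\sqrt{\tfrac2N\ln\big(\omega_t^2\nu_j^2/\eta\big)}.\tag{2}$$
Abandon the run when Step 3 has used $T$ plays.

**Step 4: Interleaving.** Steps 1–3 form the *core*. The full algorithm runs independent copies $j=1,2,\dots$ of the core and returns the first output. Copy $j$ has error parameter $\delta2^{-j}$ and receives one play in every $2^j$.

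**Theorem 3 (Sample complexity with top-$m$ feedback).**

(a) With the default parameters, the algorithm is $\delta$-correct. On every instance its expected number of plays is at most
$$C\Big[\mathcal C(\theta,\delta)+\frac nk\ell+\Pi\Big(\frac1{\Delta^2}\ln\ln\frac{e^e}\Delta\Big)\Big].$$

(b) For every instance, $N^*(\theta,\delta)\le C\big[\mathcal C(\theta,\delta)+\frac nk\ell\big]$.

**Remark 1 (A correction to (1)).** Take $m=1$, $n=k$, $\delta=0.01$ and $\theta=(1,1-\frac1k,\frac1k,\dots,\frac1k)$. Since $\Theta_{[k]}\le3$, the main theorem of Saha and Gopalan gives $O(k\ln^2k)$ plays. Exchanging the first two weights gives KL divergence $O(k^{-2})$ per play. Hence $\Omega(k^2)$ plays are necessary, even for a time bound that only holds with probability $0.99$.

**Remark 2.** A single algorithm cannot avoid an iterated logarithm, even for $n=k=2$ (Farrell, 1964). Thm. 3 concerns expected time, whereas (1) is stated with probability $1-\delta$. A majority vote over $O(\ell)$ interleaved copies gives a guarantee of the latter kind, equal to $O(\ell)$ times the bound in (a) at $\delta=0.01$.

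**Proof sketch.** There are three claims.

*Claim 1.* With $O(\Pi(x))$ plays, Pad has a constant chance of finding a padding whose overhead is $O(\Pi(x)/x)$ plays per batch (Lem. 8). This lets Step 1 finish within the stated bound (Lem. 10).

*Claim 2.* Every run may spend error of order $\eta$, yet the total error is $O(\sqrt\eta)$ (Lem. 13). A run with too small a budget can finish only by removing many items too early. Some of those items have small $\zeta_i$, which protects them even though the samples are dependent.

*Claim 3.* With enough budget, Step 2 shrinks the surviving set until the overhead dominates the cost of a batch. Step 3 then needs about $L+\ell$ batches, plus the iterated-logarithm term (Lem. 14).

The complete proof is in Appendix B. ∎

**Discussion.** Fix $\delta=0.01$. By Cor. 5 below, the following orders are optimal.

- Let $m=1$ and $n=k^2$. Give $k$ suboptimal items weight $1/2$ and the others weight $1/k$. Then (1) has order $k^2\ln k$, while $\mathcal C\asymp k$.
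- Let all gaps equal $\Delta\le1/2$. Then $\mathcal C\asymp(n+k\ln k)/(m\Delta^2)$. Thus the factor $\ln k$ in (1) is necessary at $n=k$ and disappears once $n\ge k\ln k$.
- Let $m=1$, $n=2k$ and $\Delta=k^{-1/4}$. Give items $3,\dots,k$ weight $k^{-1/2}$ and the last $k$ items weight $1/k$. Then $n/k+H\asymp\sqrt k$, which is the complexity up to logarithms if smaller queries are allowed. With exactly $k$ items per query it is $\Pi(L)\asymp k$, although a padding of total weight $1$ exists.

## 4 Instance-dependent lower bounds on sample complexity

**Theorem 4 (Lower bound with top-$m$ feedback).** For every instance, $N^*(\theta,\delta)\ge c\,\mathcal C(\theta,\delta)$.

**Proof sketch.** We realize each play as a race of exponential variables. The KL divergence between two instances then splits over items, which gives the terms involving $H$.

Next we attach a clock to the plays. It must reach order $L$, since otherwise the best item cannot be distinguished from a group of similar competitors.

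Finally, lowering an item's weight changes the law of the experiment by at most the probability that the item ever appears. An algorithm can therefore favour light items only if it has observed the heavy ones. Optimizing under this constraint gives $\Pi(L)$. The complete proof is in Appendix C. ∎

Since $\mathcal C\ge n/k$ and $\mathcal C\ge H\ell/m$, Thms. 3(b) and 4 give the following.

**Corollary 5.** For all $n,k,m,\theta$ and $\delta\le0.01$,
$$c\le\frac{N^*(\theta,\delta)}{\mathcal C(\theta,\delta)}\le C\min\Big\{\ln\frac1\delta,\ 1+\frac{mn}{kH}\Big\}.$$

**Remark 3.** The only difference between Thms. 3(b) and 4 is $\frac nk\ell$, which is never of larger order than (1). Saha and Gopalan also state $\Omega(\frac nk\ell)$ as a lower bound on every instance. That would close the gap, but Appendix C.5 gives a counterexample, and we do not use it.

## 5 Conclusion and Future Work

At fixed confidence, $\mathcal C$ describes every PL instance up to a constant, for every query size and feedback length. The main open question is the dependence on $\delta$ when $H\ll mn/k$. In that regime, light items can serve as intermediate references, as Appendix C.5 shows. It would also be interesting to find the analogue of $\Pi$ for fixed budgets and for other choice models.

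# Supplementary

## A Related Works

**Preference feedback.** The closest works are Saha and Gopalan (2020) and Chen, Li and Mao (2018). For the best item, the latter prove $\tilde O(n/k+H)$ and a constant-confidence lower bound $\Omega(n/k+H)$, with winner feedback and queries of size at most $k$. Ren, Liu and Shroff (2020) obtain gap-dependent bounds for pairwise comparisons, with an iterated logarithm for each item. Haddenhorst, Bengs and Hüllermeier (2021) study more general choice models.

**Gap entropy.** Chen and Li (2016) introduced gap entropy and the instance-wise benchmark for ordinary bandits. Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) resolved their conjectures. Those theorems count single pulls of independent arms, and they do not control the number of batches or the cost of padding.

**Sources of techniques.**

- The rank-breaking fact in Appendix B.1 is from Saha and Gopalan (2019a). Playing until a reference item appears is used by Agrawal et al. (2016) and Saha and Gopalan (2019b).
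- Knockout adapts Falahatgar et al. (2017). Leader combines median elimination (Even-Dar et al., 2006) with aggressive elimination (Agarwal et al., 2017; Hassidim et al., 2020).
- Step 2 builds on Karnin et al. (2013) and on the allocation $h_r/B$ of Chen, Li and Qiao (2017), who also use the interleaving of Step 4.
- In Lem. 13, the split into hard and easy items appears in Aronow et al., and the geometric mean of two error bounds appears in Yao et al. Our random priorities replace the independence between arms used there.
- Appendix C.1 adapts the change of measure of Kaufmann et al. (2016). The entropy argument in Appendix C.2 is that of the two 2026 papers, transferred to PL races.
- The term $L$ is analogous to bounds of Simchowitz et al. (2017) on pulls of the best arm. The trade-off in $\Pi$ resembles that of infinitely many-armed bandits (Berry et al., 1997).

## B Appendix for Sec. 3

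### B.1 Preliminaries

Put $F=n/k+\Theta/m$, $\bar w=k\Theta/n$ and $L_1=L+\ell$. The function $\Pi$ is increasing and concave, with $\Pi(0)=0$. It is therefore subadditive, and $\Pi(x)/x$ is nonincreasing. We also have
$$x\le\Pi(x)\le xF,\qquad F\le\frac{2n}k+\frac Hm,\qquad\frac\ell{\Delta^2}\le4L_1,\qquad\ln i\le L\ln\frac e{\theta_i}.\tag{3}$$
For the first, take $j=0$. For the second, use $\Theta\le1+H$. For the third, separate the cases $\theta_2\le1/2$ and $\theta_2>1/2$. The fourth is immediate.

For a $k$-set $S$, let $d(S)=m/(m+\theta(S))$. For the current padding, write $A=1+\theta(K)/m$.

**Lemma 6.** In a play of $S$, item $i\in S$ appears with probability between $\theta_id(S)$ and $3d(S)$.

*Proof.* Until $i$ is drawn, each draw selects it with probability at least $\theta_i/\theta(S)$. Now use $1-e^{-y}\ge y/(1+y)$ with $y=m\theta_i/\theta(S)$.

The upper bound is trivial if $\theta(S)\le2m$. Otherwise the remaining weight is always at least $\theta(S)-m$, so the probability is at most $m/(\theta(S)-m)\le3d(S)$. ∎

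Two members $i,j$ of a played set are *compared* if at least one appears, and the first to appear *wins*. Conditional on a draw being the first from $\{i,j\}$, it equals $i$ with probability $\theta_i/(\theta_i+\theta_j)$. Thus, under any adaptive strategy, the comparisons of a fixed pair form an initial segment of an i.i.d. sequence. In particular, $\mathbf EY_i=\mu_i$ in every batch, conditionally on the past.

If $\theta_b\ge1/20$, Lem. 6 bounds the expected number of plays in a batch of $U$ by
$$C\big(|U|/k+\theta(U)/m+A\big).\tag{4}$$

**Lemma 7.** Let $\theta_a\ge1/20$. For each $i$, take an i.i.d. Bernoulli sequence of mean $p_i=\theta_i/(\theta_i+\theta_a)$, with arbitrary dependence between sequences. Let $N\ge CL_1$. With probability at least $1-e^{-cN}$, all empirical means at all lengths at least $N$ are within $0.02$ of their expectations.

*Proof.* Put $\alpha=0.02$. The Chernoff exponent for an upward deviation is at least
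$$\max\{2\alpha^2,\ \alpha\ln(1/p_i)-\ln2\}\ge c\ln(e/\theta_i),$$
because $p_i\le20\theta_i$. A downward deviation requires $p_i\ge\alpha$, and then $2\alpha^2\ge c\ln(e/\theta_i)$ as well. By (3), the failure probability for item $i$ at length $N'\ge CL_1$ is at most $2i^{-2}e^{-cN'/2}$. Sum over $i$ and $N'$. ∎

### B.2 The Pad subroutine

**Pad$(T)$.** With probability $1/2$, return a uniformly random $k$-set. Otherwise proceed as follows, with a small universal constant $\beta>0$.

1. Play a uniformly random $k$-set and call its first item $z$. Independently, order $[n]$ uniformly at random.
2. At step $t=1,\dots,T$, let $P_t$ be the first $\min(n,k+\lfloor\beta mt\rfloor)$ items in that order. If $i$ has $u_i$ wins and $v_i$ losses against $z$ in the earlier steps, its *index* is $I_i=(u_i-1)_+/(v_i+1)$. Play $z$ with the $k-1$ items of $P_t\setminus\{z\}$ of smallest index.
3. Return the set played at a uniformly random step.

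**Lemma 8.** If $x\ge1$ and $T\ge C_1\Pi(x)$, then with probability at least $1/3$ the output satisfies $A\le2C_1\Pi(x)/x$.

*Proof.* If $\bar w\le400$, a random set weighs at most $1200$ with probability at least $2/3$, which suffices. Assume $\bar w>400$ and consider the second branch. By increasing $x$, we may assume $T=C_1\Pi(x)$. Put $D=m\Pi(x)$ and $\rho_i=\theta_i/\theta_z$. Write $S_t$ for the set played at step $t$, and let $j$ attain the minimum in $\Pi(x)$.

*Indices are rarely too large.* Condition on the first play and the order. Let $G_v$ count the wins of $i$ before its $v$-th loss. It is a sum of $v$ independent geometric variables of mean $\rho_i$.

Given $G_{v+1}$, the variable $G_v$ is beta-binomial with parameters $(G_{v+1};v,1)$. Hence $M_v=G_v(G_v-1)/(v(v+1))$ is a reverse martingale of mean $\rho_i^2$. Since $\sup I_i^2\le2\sup_vM_v$, the maximal inequality gives $\Pr(\sup I_i>y)\le2\rho_i^2/y^2$. Integrating, $\mathbf E\sup I_i\le3\rho_i$.

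*Indices are rarely too small.* Call $i$ *underestimated* while $I_i<\rho_i/12$. Put $p=\rho_i/(1+\rho_i)$ and $p_*=\min(p,1-p)$. After $N\ge4/p_*$ comparisons, underestimation requires $u_i<Np/2$ or $v_i>2N(1-p)$. This has probability at most $2e^{-Np_*/8}$. So the expected number of comparisons made while $i$ is underestimated is at most $C/p_*$.

By Lem. 6, a step containing $i$ compares it with $z$ with probability at least $(\theta_i+\theta_z)d(S_t)/2$. Therefore
$$\mathbf E\sum_t\theta_id(S_t)\mathbf 1\{i\in S_t\text{ is underestimated}\}\le Cp/p_*\le C(1+\rho_i).\tag{5}$$

*A set to compete with.* Let $K^*$ be the first $k$ items outside $[j]$ in the random order. Then $\mathbf E\theta(K^*)\le D/x$. The expected number of items of $[j]$ preceding its last member is $jk/(n-j+1)\le D$. Take $C_1\ge10^4/\beta$. By Markov's inequality, with probability at least $0.98$,
$$K^*\subseteq P_t\ \text{ for all }t\ge T/100,\qquad\theta_z\sum_{i\in K^*\setminus\{z\}}\sup I_i\le300D/x.$$
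Assume this event and let $t\ge T/100$. Since the smallest indices are chosen, $z$ and the members of $S_t$ that are not underestimated weigh at most $3601D/x$ in total.

Call a step *heavy* if $\theta(S_t)>C_1D/x$. In a heavy step $t\ge T/100$, underestimated items carry at least half the weight. Their values $\theta_id(S_t)$ then sum to at least $m/4$.

*Few steps are heavy.* Let $X_i$ be the sum in (5) restricted to heavy steps. Deterministically $X_i\le\theta_ix$. With (5), its conditional mean is therefore at most
$$C\min(1,\theta_ix)+C\theta_i\min(x,1/\theta_z).$$
Also $X_i=0$ outside $P_T$. Put $M=\sum_i\min(1,\theta_ix)$. Since $M\le j+x\sum_{i>j}\theta_i$, we have $kM/n\le D$.

Let $\mathcal Z$ be the event that the first played set weighs at least $\bar w/2$. That weight has mean $\bar w$ and variance at most $\bar w$, so $\Pr(\mathcal Z)\ge0.99$. Moreover $\Pr(z=i,\mathcal Z)\le2\theta_i/\Theta$, which gives $\mathbf E[\Theta\min(x,1/\theta_z);\mathcal Z]\le2M$. Averaging over the order,
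$$\mathbf E\Big[\sum_iX_i;\mathcal Z\Big]\le C\frac{|P_T|}nM\le C(D+\beta mT)=C(1/C_1+\beta)mT.$$
The constant $C$ does not depend on $\beta$ or $C_1$. Choose $\beta$ small and then $C_1$ large, so that $\sum_iX_i\le mT/400$ with probability at least $0.98$.

On both good events, at most $T/50$ steps are heavy. So this branch returns a set with $A\le1+C_1\Pi(x)/x$ with probability at least $0.94$. ∎

### B.3 The Knockout subroutine

**Knockout$(T,K)$.**

1. Play $T$ independent uniformly random $k$-sets. Let $W$ be the set of items that appear.
2. In rounds $j=1,2,\dots$, while $|W|>1$, pair the items of $W$, with at most one bye.
   - If $|W|\ge k$, assign the pairs to at most $3|W|/k$ subsets of $W$ of size $k$. Otherwise use the single set $W$, completed from $K$.
   - Play each set until members of $W$ have appeared in it $N_j\min(k,|W|)$ times in total, where $N_j=\lceil C_2\,1.5^j\rceil$.
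   - Keep the majority winner of each pair, and the item with the bye.

   Stop after $C_3T$ plays, discarding any unfinished round.
3. If $|W|=1$, return its element. Otherwise play $W$, completed from $K$, another $T$ times. Return an item that wins at least a quarter of its comparisons with each other member of $W$, or any item if there is none.

**Lemma 9.** Knockout uses $O(T)$ plays. If $T\ge C(F+AL_1)$, its output has weight at least $1/10$ with probability at least $0.95$.

*Proof.* Let $W_j$ be the set in round $j$. Since $|W_1|\le mT$ and sizes halve, $\sum_jN_j|W_j|\le CmT$. The rounds with $|W_j|\ge k$ therefore take $O(T)$ plays. For large $C_3$, the last stage always starts with $|W|<k$.

By Lem. 6 and Jensen's inequality, item 1 appears in a random play with probability at least $\frac kn\cdot\frac m{m+1+\bar w}\ge\frac1{2F}$. So $1\in W_1$ with probability at least $0.99$.

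Put $a_1=1$, and let $a_{j+1}$ be the survivor of the pair (or bye) containing $a_j$. Suppose $\theta_{a_j}\ge1/2$, and consider the first $\lfloor N_j/(6d(S))\rfloor$ plays of its set $S$. In one play, the fraction of $W_j\cap S$ that appears lies in $[0,1]$ and has mean at most $3d(S)$. By Chernoff bounds, except with probability $2e^{-cN_j}$, these plays do not reach the stopping count and $a_j$ appears at least $N_j/25$ times in them.

Put $\epsilon_j=0.9^j/20$. By Hoeffding's maximal inequality, an opponent of weight below $(1-\epsilon_j)\theta_{a_j}$ is level or ahead at some comparison count of at least $N_j/25$ with probability at most $e^{-cN_j\epsilon_j^2}$. For large $C_2$, all these failure probabilities sum to at most $0.01$. Outside these failures every $a_j$ has weight at least $1/2$, since $\sum_j\epsilon_j<1/2$.

Call a round with $|W_j|<k$ *fast* if $\theta(W_j)\ge m+\theta(K)$. By Lem. 6, each of its plays shows at least $m/2$ members of $W_j$ on average. By Wald's identity, its expected length is at most $4N_j|W_j|/m$. For large $C_3$, all fast rounds thus finish in time with probability at least $0.99$.

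As $\theta(W_j)$ decreases, the set $S$ in the last stage then has $d(S)\ge1/(2A)$. The surviving $a_j$ appears there at least $T/(8A)$ times with probability at least $0.99$. Apply Lem. 7 with $a=a_j$. With probability at least $0.99$, $a_j$ qualifies as an output, and every qualifying $b$ has $\theta_b/(\theta_b+\theta_{a_j})\ge0.23$. This implies $\theta_b\ge1/10$. ∎

### B.4 The Certify subroutine and Step 1

**Certify$(b,K,\lambda)$** makes two passes, each starting from $U=[n]$. In block $j=0,1,\dots$ of a pass, it takes $N_j=2^j\lceil C_4\lambda\rceil$ batches of $U$ and computes that block's empirical means.

- *First pass.* After each block, keep the items with empirical mean above $0.93$. The pass ends when $U$ is empty.
- *Second pass.* After each block, return $V=U$ if the average empirical mean over $U$ is at least $1/16$. Otherwise keep the items with empirical mean at least $1/4$, and give up if none remain.

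Call $(b,V)$ *good* if $\theta_b\ge1/20$, $1\in V$ and $\theta(V)\ge|V|/640$.

**Lemma 10.** Step 1 ends with an output that is not good with probability at most $\delta/4$. With probability at least $0.98$, it ends with
$$F/2400\le T_0\le C(\ell F+\Pi(L_1)),$$
having used $O(T_0)$ plays.

*Proof. Errors.* For large $C_4$, Hoeffding's inequality bounds each of the following events by $e^{-\lambda}$.

- The first pass ends although $\theta_b<1/20$. In this case $\mu_1>0.95$.
- The second pass discards item 1. We always have $\mu_1\ge1/2$.
- The second pass returns a set on which the average of $\mu_i$ is below $1/32$.

Outside these events an output is good, since $\theta_i\ge\mu_i\theta_b$. The total error is at most $3\sum_{q\ge1}e^{-\ell-2-q}\le\delta/4$.

*Cost of Certify.* Suppose $\theta_b\ge1/10$, so that all $\mu_i<0.91$. In the first pass, an item enters block $j\ge1$ with probability at most $e^{-cN_j}$. The first two terms of (4) thus contribute $O(\lambda F)$ in expectation.

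In the second pass, at most $4\sum_i\mu_i\le C\Theta$ items survive block 0 on average. Each later block that does not return shrinks $U$ by a factor of at least four. So those terms again contribute $O(\lambda F)$.

A block whose means are all accurate to $0.02$ ends the first pass, and two consecutive such blocks end the second. By Lem. 7, the expected number of batches is $O(\lambda+L_1)$. The expected cost of Certify is therefore $O(\lambda F+A\lambda+AL_1)$.

*The counter stays small.* Let $S_g$ be the sets of the discarded batch and $R_g$ their numbers of plays. Put $F'=\sum_g1/d(S_g)$, so $F'\ge F$. If $\sum_gR_g\le T$, the groups with $R_g\le2T/(F'd(S_g))$ contribute at least half of $F'$. By Lem. 6, each group has this property with probability at most $6T/F'$. By Markov's inequality, the batch finishes with probability at most $12T/F$.

Hence, with probability at least $0.99$, it never finishes at a budget below $F/2400$. On that event, $q\le1+\log_2(2400T/F)$ at every call of Certify.

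*Termination.* On the same event, let $T\ge C(\ell F+\Pi(L_1))$ with $C$ large. With probability at least $1/3$, Lem. 8 gives $A\le2C_1\Pi(L_1)/L_1\le2C_1F$. Lem. 9 then applies. When it succeeds, the expected cost of Certify is at most $T/20$. So each such attempt ends Step 1 with conditional probability at least $1/4$, and twenty attempts all fail with probability below $0.01$. ∎

Fix a good pair $(b,V)$ until Appendix B.7. Put
$$g_i=\mu_1-\mu_i=\frac{\theta_b\Delta_i}{(1+\theta_b)(\theta_i+\theta_b)}\in[\Delta_i/23,\Delta_i],$$
and let $0=g_{(1)}<g_{(2)}\le\cdots$ be the ordered gaps in $V$. Then
$$|V|\le C(1+H),\qquad \ln i\le CL_1g_{(i)}^2\quad(2\le i\le|V|).\tag{6}$$

The first bound follows from $|V|\le640\Theta$. For the second, at least $|V|/1280$ items weigh at least $1/1280$, so (3) gives $\ln|V|\le CL_1$. This proves the claim if the $i$-th item of $V$ weighs less than $1/2$. Otherwise $\theta_i\ge1/2$ and $g_{(i)}\ge\Delta_i/23$, and the claim follows from the definition of $L$.

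### B.5 The Leader subroutine

**Leader$(S,\epsilon)$.** Put $s_j=2^{2^j}$, and let $J\ge1$ be minimal with $s_J\ge|S|$. For $j=1,\dots,J$, set $\epsilon_j=\epsilon(0.9^j+0.9^{J-j})/20$. Take $\lceil C_52^j/\epsilon_j^2\rceil$ batches of the remaining items and keep the empirically best $\lceil|S|/s_j\rceil$. Return the last item.

**Lemma 11.** Leader uses $O(|S|\epsilon^{-2})$ pulls in $O(\epsilon^{-2}\ln(2|S|))$ batches. With probability at least $0.99$, its output has mean within $\epsilon$ of the best in $S$.

*Proof.* At most $2|S|/s_{j-1}$ items enter stage $j$. Bound the pulls using $\epsilon_j\ge0.9^j\epsilon/20$. Bound the batches using $\epsilon_j\ge0.9^{J-j}\epsilon/20$ and $2^J\le C\ln(2|S|)$.

An estimate errs by $\epsilon_j/2$ with probability at most $p_j=2e^{-C_52^{j-1}}$. The best remaining mean drops by more than $\epsilon_j$ only if its own estimate errs or all retained estimates do. By Markov's inequality, this has probability at most $p_j(1+s_j)$. These probabilities sum to at most $0.01$, and $\sum_j\epsilon_j\le\epsilon$. ∎

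### B.6 Analysis of Steps 2 and 3

We analyse Step 2 without its limit of $T$ plays. The actual step is an initial segment of this process. We set $S_r=\emptyset$ if only two items remain before round $r$, or if an earlier round was not started.

Put $\xi_i=1+\ln(1/\zeta_i)$ and $n_r=|\{i\in V:g_i<4\cdot2^{-r}\}|$. Note that $\sum_t\omega_t^{-2}\le2$ and $\sum_r\nu_r^{-2}\le2$.

**Lemma 12.** Condition on the priorities and on the history at the start of round $r$, and let $\epsilon=2^{-r}$.

(a) An item with $g_i\le\epsilon$ is removed with probability at most $\gamma_i$.

(b) If $1\in S_r$ and $g_i\ge4\xi_i\epsilon$, then $\Pr(i\in S_{r+1})\le1/16$.

(c) If $1\in S_r$, then $\Pr(|S_{r+1}|>2n_r)\le1/16$.

*Proof.* Item $i$ is removed when the walk $Z_i=\sum(Y_a-Y_i-2\epsilon)$ reaches $\lambda_i/\epsilon$. In (a), its drift is at most $-\epsilon$. By Hoeffding's lemma $e^{\epsilon Z_i}$ is a supermartingale, and Ville's inequality gives the claim.

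For (b) and (c), assume Leader succeeds, which has probability at least $0.99$. Call $i$ *far* if $g_i\ge4\epsilon$. Its walk has drift at least $g_i/4$ and increments at most $1$. By optional stopping, its expected number of pulls in the removal stage is at most $8\lambda_i/(\epsilon g_i)$.

(b) Let $\lambda_*=\min_{i\in S_r}\lambda_i\ge1$. Then $\lambda_i\le12\xi_i\lambda_*$, so this expectation is at most $24\cdot4^r\lambda_*$. Both caps allow at least $500\cdot4^r\lambda_*$ batches. By Markov's inequality, the total failure probability is at most $0.01+24/500<1/16$.

(c) With probability at least $0.99$, far items use at most half the pull cap. Suppose the round then ends at that cap after $N$ batches. The other items have used at least as many pulls as the far ones, and at most $n_rN$. Each far survivor has used $N$ pulls, so at most $n_r$ far items survive.

At the batch cap we have $N\ge2\cdot4^r\lambda_i$. By Azuma's inequality, a far item survives that long with probability at most $e^{-N\epsilon^2/8}\le0.01/|S_r|$. A union bound proves (c). ∎

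Iterating (b) gives $\Pr(1,i\in S_r\mid\zeta)\le(8\xi_i2^{-r}/g_i)^4$. Since $\xi_i$ has finite moments,
$$\mathbf E\big[\xi_i4^r\mathbf 1\{1,i\in S_r\}\big]\le C\min\big(4^r,\ g_i^{-4}4^{-r}\big)\qquad(i\ne1).\tag{7}$$

**Lemma 13.** For any $t_0,r_0$, the probability that some run outputs an item other than 1 is at most $C\sqrt\eta$.

*Proof.* Fix $t$. Call an output $a$ *valid* if $\mu_a-\mu_i>\sqrt{|S|/B}$ for all $i\in S\setminus\{a\}$. For an invalid candidate, apply Hoeffding's inequality to one violating $i$ and sum over $j$. This shows that an invalid output has probability at most $2\eta\omega_t^{-2}$.

Call $i\in V$ *hard* if $g_i\le B^{-1/2}$, and *easy* otherwise. Let $J\ge1$ count the hard items, and put $x=B^{-1}\sum_{i\text{ easy}}g_i^{-2}$. We bound the probability of a valid wrong output in two ways.

*First bound.* Such an output requires that item 1 was removed and that the final set contains an easy item. If $S_r$ contains an easy item, then $|S_r|$ is at most $J+1$ times its number of easy items. By Lem. 12(a) and (7), the probability is at most
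$$2\eta\omega_t^{-2}+\frac{\eta(J+1)}B\sum_{i\text{ easy}}\sum_r4^r\Pr(1,i\in S_r)\le2\eta\omega_t^{-2}+C\eta Jx.$$

*Second bound.* Give each hard item mass $1$ and each easy item mass $g_i^{-2}/B$. The total mass is $\Phi=J+x$. Call $i$ *premature* if it is removed in a round with $g_i\le2^{-r}$. Since $\sum h_r\le B$ over the started rounds, Lem. 12(a) gives
$$\Pr(i\text{ is premature}\mid\zeta)\le\eta(\zeta_i^{12}+2\omega_t^{-2}).$$

At a valid output, the items that are not premature have total mass at most $3$. Indeed, those that were removed contribute at most $\sum h_r/B\le1$. Those in $S\setminus\{a\}$ contribute at most $1$ by validity, and $a$ contributes at most $1$.

Let $Z$ be the mass of the items with $\zeta_i\le\Phi^{-1/2}$. It is a sum of independent $[0,1]$ variables and has mean $\sqrt\Phi$, so $\Pr(Z<6)\le C\Phi^{-6}$. If $Z\ge6$, a valid output requires at least half of this mass to be premature. By Markov's inequality given $\zeta$, this has probability at most $2\eta(\Phi^{-6}+2\omega_t^{-2})$.

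*Summation.* The minimum of two numbers is at most their geometric mean. So run $t$ errs with probability at most
$$C\eta\omega_t^{-2}+C\sqrt{\eta Jx}\,(J+x)^{-3}.$$
Among runs with the same $J$, the easy set is fixed and $x$ halves from one run to the next. Splitting at $x=J$ shows that the second terms of these runs sum to at most $C\sqrt\eta J^{-2}$. Now sum over $J$. ∎

Put $\nu_*=2+|r_0-\log_4L_1|$ and $L(t)=L_1+\Delta^{-2}\ln(\omega_t\nu_*)$. We will use
$$\nu_r\le\nu_*(1+|r-\log_4L_1|).\tag{8}$$

**Lemma 14.** Run $t$ produces an output with probability at least $0.9$, given any padding for which
$$T\ge C_6\Big[\frac{(1+H)\ell+H\,\mathrm{Ent}}m+A\,L(t)\Big].\tag{9}$$

*Proof.* Let $\kappa=\lceil mA\rceil+1$ and $\bar H=1+H$. By (4), a batch of $U$ costs at most $C(|U|+\kappa)/m$ plays in expectation. Call a round *active* if $1\in S_r$ and $|S_r|>\kappa$. We first bound the pulls and batches of active rounds.

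*Pulls.* Let $G_s$ be the sum of $g_i^{-2}$ over the members of $V$ in class $s$. Then $G_s\le CH_s$ for $s\ge2$, and $G_1\le C\bar H$ by (6). By (7),
$$\bar h_r:=\mathbf E[h_r\mathbf 1\{1\in S_r\}]\le C\sum_sG_s4^{-|r-s|}.$$
In particular, $\sum_r\bar h_r\le C\bar H$.

The function $\varphi(y)=y\ln(e+B/y)$ is increasing, concave and subadditive. It satisfies $\varphi(4^{-u}y)\le4^{-u}(1+2u)\varphi(y)$ for $u\ge0$, and $\sum_s\varphi(H_s)\le H\,\mathrm{Ent}+\varphi(H)$.

We have $\lambda_i\le\ln(1/\eta)+12\xi_i+\ln(B/h_r)$. Lem. 11, the pull cap, (7) and Jensen's inequality therefore bound the expected pulls by
$$C\Big[\bar H\ell+\sum_r\varphi(\bar h_r)\Big]\le C\big[\bar H\ell+H\,\mathrm{Ent}+\varphi(\bar H)\big].$$

*Batches.* Since $\kappa\ln(|S_r|/\kappa)\le|S_r|$, the number of batches in an active round, multiplied by $\kappa$, is at most
$$Ch_r+C\kappa4^r\ln(\kappa\omega_t\nu_r/\eta).$$
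There are no active rounds unless $|V|>\kappa$. In that case put $g=g_{(\lfloor\kappa/2\rfloor+1)}$. Once $4\cdot2^{-r}\le g$, we have $2n_r\le\kappa$. By Lem. 12(c), round $r$ is therefore active with probability at most $\min\{1,C(2^{-r}/g)^4\}$. Using (8), then (3) and (6),
$$\mathbf E\sum_{r\text{ active}}4^r\ln\frac{\kappa\omega_t\nu_r}\eta\le\frac C{g^2}\Big[\ln\kappa+\ell+\ln(\omega_t\nu_*)+\ln\big(2+|\log_4(L_1g^2)|\big)\Big]\le CL(t).$$

*End of Step 2.* Note that $\varphi(\bar H)/B\to0$ as $\bar H/B\to0$. For large $C_6$, active rounds thus use at most $T/100$ plays in expectation, and $\sum_r\bar h_r\le B/100$. Item 1 is removed with probability at most $3\eta$. So, with probability at least $0.97$, Step 2 ends with $1\in S$ and $|S|\le\kappa$.

*Playoff.* Let $N=4^j$ be the first power of four exceeding $DL(t)$, where $D$ is a large constant chosen before $C_6$. By (3) and (8),
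$$\Delta^{-2}\ln(\omega_t^2\nu_j^2/\eta)\le CL(t)\ln D.$$
Hence the second term of (2) is at most $\Delta/92$. By (9), so is the first. The threshold is therefore at most $g_i/2$ for every $i\ne1$.

In both sets of $N$ batches, all averages of $Y_1-Y_i$ exceed $g_i/2$, except with probability $2\sum_{i\ge2}e^{-Ng_{(i)}^2/8}$. This is at most $0.01$ by (6). Outside this event, item 1 is selected and accepted unless an output came earlier. Reaching this point costs at most $CDAL(t)\le T/100$ plays in expectation, and Markov's inequality completes the proof. ∎

### B.7 Proof of Thm. 3

For large $C_0$, Lems. 10 and 13 show that the core gives a wrong output with probability at most $\delta$, whatever $t_0,r_0$ are. The same holds for the full algorithm by a union bound over copies.

Given a good pair, condition (9) holds for all large $t$. So each copy stops with probability at least $0.9$, and the full algorithm stops almost surely.

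For (a), put $L'=L_1+\Delta^{-2}\ln\ln(e^e/\Delta)$. For (b), put $L'=L_1$. In both cases let
$$\mathcal U=\ell F+\frac Hm(\ell+\mathrm{Ent})+\Pi(L').$$
By (3) and subadditivity, $\mathcal U$ is at most a constant times the claimed bound. Consider the runs with $D\mathcal U\le2^t\le2^{21}D\mathcal U$, where $D$ is a large constant. We claim that $L(t)\le CL'\ln D$ in these runs.

- For (b), choose $t_0=\log_2\mathcal U$ and $r_0=\log_4L_1$ in each copy, using that copy's error parameter. These values do not depend on the labelling. Then $\nu_*=2$ and $\omega_t\le23+\log_2D$, which proves the claim.
- For (a), we have $H\le\Theta/\Delta^2$ and $\mathrm{Ent}\le\ln(1+\log_2(1/\Delta))$, so $\mathcal U\le CFL'$. On the event of Lem. 10, both $\omega_t$ and $\nu_*$ are at most $C\ln(DL')$. Writing $\ln L'=\ln(L'\Delta^2)+2\ln(1/\Delta)$ shows that $\Delta^{-2}\ln(2+\ln L')\le CL'$, which proves the claim.

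In each such run, Lem. 8 with $x=L'$ gives $AL(t)\le C\mathcal U\ln D$ with probability at least $1/3$. For large $D$, this implies (9). There are at least twenty such runs, and run $t$ costs $O(2^t)$ plays. With Lems. 10 and 14, the core therefore stops within $C\mathcal U$ plays with probability at least $0.9$.

Replacing $\delta$ by $\delta2^{-j}$ multiplies $\mathcal U$ by at most $1+j$. So the full algorithm uses more than $Cj2^j\mathcal U$ plays with probability at most $10^{-j}$. Summing over $j$ bounds its expected number of plays by $C\mathcal U$. ∎

## C Appendix for Sec. 4

Appendices C.1–C.4 prove Thm. 4. Take a $\delta$-correct algorithm and let it first permute the labels uniformly at random. It then treats labels symmetrically, and its expected number of plays $Q$ on $\theta$ is the average in Definition 2. We may assume $Q<\infty$.

On an instance with tied best items, the algorithm outputs any given strictly suboptimal item with probability at most $\delta$. This follows by perturbing the tie, because finite-horizon probabilities are continuous in the weights.

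### C.1 Change of measure

Realize a play by giving each $i\in S$ an independent exponential arrival time of rate $\theta_i$, and ending the play at the $m$-th arrival. The learner sees only the order. The analysis also records the times.

Let $N_i$ count the appearances of $i$. Let $t_i$ be its *exposure*, the total time it spends in plays before arriving or before the play ends. Then
$$\mathbf EN_i=\theta_i\mathbf Et_i,\qquad\sum_i\theta_i\mathbf Et_i=mQ.$$
The likelihood of the record is proportional to $\prod_i\theta_i^{N_i}e^{-\theta_it_i}$.

Put $\psi(y)=y-1-\ln y$. Stop the record at any stopping time no later than termination, possibly within a play. For any positive weights $\theta'$ and any event $\mathcal E$ determined by that time, data processing gives
$$\mathrm{kl}\big(\Pr\nolimits_\theta\mathcal E,\Pr\nolimits_{\theta'}\mathcal E\big)\le\sum_i\mathbf EN_i\,\psi\Big(\frac{\theta_i'}{\theta_i}\Big)\le\sum_i\mathbf Et_i\frac{(\theta_i'-\theta_i)^2}{\theta_i'}.\tag{10}$$
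Here $\mathrm{kl}$ is the binary relative entropy, and the last step uses $\ln y\ge1-1/y$. We also use $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$.

### C.2 The covering, confidence and entropy terms

For $i\ge2$, raise $\theta_i$ to $1+\Delta_i$. The event that $i$ is never played and the output is 1 has the same probability in both instances. So $i$ is played with probability at least $1-2\delta$, and $Q\ge cn/k$.

For the same alternative, (10) gives $\mathbf Et_i\ge\ell/(8\Delta_i^2)$. Hence $mQ\ge H\ell/8$.

For each nonempty class $r\ge2$, choose the member $a_r$ of least expected exposure, and put $\alpha_r=4^{-r}\mathbf Et_{a_r}$. Then $\alpha_r\ge1/8$ and $mQ\ge\sum_{r\ge2}\alpha_rH_r$.

Fix $y\ge1$ and a class with $\alpha_r\le y$. Let $\mathcal E_r$ be the event that the algorithm stops with
$$t_{a_r}\in I_r:=[4^r/200,\ 4y\cdot4^r].$$
The exposure exceeds this interval with probability at most $1/4$. For the lower tail, stop when the exposure reaches $4^r/200$ and use the alternative above. The right side of (10) is at most $0.08$, so Pinsker's inequality bounds the lower tail by $2\delta+0.2<1/4$. Thus $\Pr_\theta\mathcal E_r\ge1/2$.

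Let $s\ge2$ be the smallest class with $\alpha_s\le y$. Let $\theta^\circ$ be $\theta$ with the weight of $a_s$ raised to $1$. Obtain $\theta^{(r)}$ from $\theta^\circ$ by exchanging the labels $a_r$ and $a_s$.

The vector $\theta^{(r)}$ differs from $\theta$ only at $a_r$ and $a_s$, by at most their respective gaps. So the right side of (10) is at most $12y$. By symmetry,
$$\Pr\nolimits_{\theta^\circ}(\text{the algorithm stops with }t_{a_s}\in I_r)=\Pr\nolimits_{\theta^{(r)}}\mathcal E_r\ge e^{-24y}/4.$$
Any number lies in at most $C\ln(2y)$ of the intervals $I_r$. Hence at most $e^{Cy}$ classes have $\alpha_r\le y$.

It follows that $\sum_{r\ge2}e^{-C'\alpha_r}\le1/2$ for a large universal $C'$. Apply Gibbs' inequality with these weights and with weight $1/2$ on class 1:
$$H\,\mathrm{Ent}\le H_1\ln2+C'\sum_{r\ge2}\alpha_rH_r\le CmQ.$$

### C.3 The clock must reach order $L$

Let a *clock* advance by $\min(1,\text{duration})$ in each play. We first show that its expected advance in a play of $S$ lies in $[d(S)/4,\,3d(S)]$.

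For the lower bound, the duration dominates a Gamma variable of shape $m$ and rate $\theta(S)$. That variable exceeds $m/(2\theta(S))$ with probability at least $1/2$. The upper bound is trivial if $\theta(S)\le2m$. Otherwise the mean duration is at most $m/(\theta(S)-m)\le3d(S)$.

Put $x=c_0L$ for a small constant $c_0$. If $x<1$, then $\Pi(L)\le CF\le CQ$ by (3) and Appendix C.2, and the theorem follows. So assume $x\ge1$.

Stop the record at termination or after the first play that brings the clock to at least $x$. The final reading $Z$ is at most $2x$. By Lem. 6, every item has $\mathbf EN_i\le12\,\mathbf EZ\le24x$ in this record.

**Lemma 15.** If $c_0$ is small enough, then $\Pr(Z\ge x)\ge1/2$.

*Proof.* Suppose not. Then the algorithm outputs 1 with $Z<x$ with probability at least $0.49$. By (10), every $\theta'$ satisfies
$$24x\sum_i\psi(\theta_i'/\theta_i)\ge0.49\ln\frac1{\Pr_{\theta'}(\text{output }1)}-\ln2.\tag{11}$$
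Write $\chi_i=\Delta_i^2\ln(e/\theta_i)$, which is nondecreasing in $i$. For $0<y\le1$ we have $\psi(y)\le C(1-y)^2\ln(e/y)$.

First lower the weight of item 1 to $\theta_2^2$. Then (11) gives $x\chi_2\ge c\ell$, and hence $x\chi_i\ge c\ell$ for all $i\ge2$.

Next fix $i\ge100$, and put $q=\lfloor\sqrt{i-1}\rfloor$ and $s=\ln(1/\theta_i)$. The items $2,\dots,i$ contain $q$ disjoint blocks of $q$ consecutive items. In one block, the log-weights span at most $s/q$. Give item 1 and every item of that block the block's smallest weight.

By symmetry, item 1 is now output with probability at most $1/(q+1)\le i^{-1/2}$. The function $u\mapsto\psi(e^{-u})$ is convex and increasing on $[0,\infty)$, and it vanishes at $0$. The sum in (11) is therefore at most
$$\psi(e^{-s})+q\psi(e^{-s/q})\le2\psi(\theta_i)\le C\chi_i.$$
Thus $x\chi_i\ge c\ln i$. For $i<100$ this also holds, because $\ln i\le\ell$.

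Together these bounds give $x\ge cL$ with $c$ independent of $c_0$. This is a contradiction for $c_0<c$. ∎

### C.4 The padding term

Put $\bar x=\mathbf EZ$. Then $x/2\le\bar x\le Q$. Let $Z_i$ be the clock time accumulated in the recorded plays that contain $i$, and put $u_i=\mathbf EZ_i/\bar x$. Let $p_i$ be the probability that $i$ appears in the record, and put $M=3mQ$. Then
$$0\le u_i\le1,\qquad\sum_iu_i=k,\qquad\sum_ip_i\le M,\qquad\bar x\sum_i\theta_iu_i\le M.$$
The last inequality holds because a play of $S$ contributes at most $3d(S)\theta(S)\le3m$ in expectation.

The key constraint is
$$|u_i-u_{i'}|\le8p_i\qquad(i<i').\tag{12}$$
To prove it, lower $\theta_i$ to $\theta_{i'}$. On records in which $i$ does not appear, this can only increase the likelihood. So the two laws are within total variation distance $p_i$. Under the new law, $Z_i$ and $Z_{i'}$ have the same distribution by symmetry. Both lie in $[0,2x]$, so $|\mathbf EZ_i-\mathbf EZ_{i'}|\le4xp_i\le8\bar xp_i$.

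For $0\le j<n$, write
$$f(j)=\frac{kj}{n-j},\qquad w(j)=\frac k{n-j}\sum_{i>j}\theta_i,\qquad R=\sum_i\theta_iu_i.$$
We seek $j\le n-k$ with $f(j)\le CM$ and $w(j)\le CR$. We use two observations.

1. We always have $w(n-k)\le R$. Since $f$ is increasing, any $j\ge n-k$ with $f(j)\le CM$ can be replaced by $n-k$.
2. If $\sum_{i>j}u_i\le k/2$, then $w(j)\le k\theta_j\le2R$.

**Case 1: $M\le k/128$.** Let $j+1$ be the first index with $p_{j+1}\le k/(64n)$. It exists, and $j\le64Mn/k\le n/2$. Hence $f(j)\le128M$. By (12), every $u_i$ with $i>j$ is within $k/(8n)$ of $u_{j+1}$.

If $u_{j+1}\ge k/(4n)$, all these values are at least $k/(8n)$, so $w(j)\le16R$. Otherwise they sum to at most $3k/8$, and the second observation applies.

**Case 2: $M>k/128$.** By averaging, some $i\le\lceil n/2\rceil$ has
$$u_i+8p_i\le2(k+8M)/n\le272M/n.$$
By (12), $u_{i'}\le272M/n$ for all $i'\ge\lceil n/2\rceil$. Put $s=\lfloor nk/(544M)\rfloor$, so that $s<n/2$.

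If $s<k$, then $f(n-k)\le n<544M$, and the first observation applies. Otherwise take $j=n-s$. Then $f(j)\le kn/s\le1088M$ and $\sum_{i>j}u_i\le k/2$, so the second observation applies.

In both cases,
$$\Pi(\bar x)\le\bar x+C(M+\bar xR)/m\le CQ.$$
Since $\bar x\ge c_0L/2$, concavity gives $\Pi(L)\le CQ$. Together with Appendix C.2, this proves Thm. 4. ∎

### C.5 The term $\frac nk\ell$ is not a lower bound on every instance

Let $k=2$, $m=1$, $n\ge2^{12}$ and $\ell\ge n$. Consider the following algorithm.

1. Make one winner-stays pass through the items. Call the winner $b$, and choose another item $z$.
2. Play $\{b,z\}$ exactly $\lceil2\sqrt n\ln(2/\delta)\rceil$ times.
3. For each other item $i$, play $\{i,z\}$ exactly $N=\lceil12\ln(2/\delta)/\ln n\rceil$ times.
4. Output $b$ if $z$ lost every play in the second step and won at least a third of its plays against each $i$ in the third. Otherwise run the algorithm of Thm. 3 with error $\delta/2$.

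Suppose $b$ is not the best item. If $\theta_z\ge\theta_b/\sqrt n$, the first test passes with probability at most $\delta/2$. Otherwise the best item is tested against $z$ and is more than $\sqrt n$ times heavier. That test passes with probability at most $2^Nn^{-N/6}\le\delta/2$. So the algorithm is $\delta$-correct.

Now take $\theta=(1,\varepsilon,\dots,\varepsilon)$ and let $\varepsilon\to0$. The fallback costs $O(n\ell)$ by Thm. 3, and it is used with probability at most $ne^{-N/18}+o(1)$. Hence, for small enough $\varepsilon$,
$$N^*(\theta,\delta)=O(n\ell/\ln n),$$
which is of smaller order than $\frac nk\ell$. ∎
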